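\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title[Semidefinite code bounds and projective planes]
{No fixed level of Polak's semidefinite hierarchy excludes
projective planes of large order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine Polak's bound $A_k(n,d,w)$ for constant weight codes at
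the parameters of large projective planes. For every fixed $k\ge2$
and every sufficiently large integer $q$, prime power or not,
$A_k(q^2+q+1,2q,q+1)=q^2+q+1$. Hence each level of the hierarchy
excludes at most finitely many orders, and no fixed level proves the
Bruck--Ryser theorem. The corresponding equalities hold for affine
planes, inversive planes and unitals. The feasible point comes from
continuing point counts over $\F_{p^m}$ to real values of $m$. The
threshold for $q$ is not explicit.
\end{abstract}

\maketitle

\section{Introduction and main results}

Write $A(n,d,w)$ for the largest number of binary words of length $n$
and weight $w$ with pairwise Hamming distances at least $d$. Building
on \cite{Schrijver,Laurent,GMS}, Polak \cite{Polak} defined a
nonincreasing sequence of semidefinite programming upper bounds
$A_k(n,d,w)$, in which level $k$ involves $k$ codewords at a time.
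Level $4$ is already strong for small parameters: Chang \cite{Chang}
used it to lower the bound on $A(19,6,8)$ from $693$ to $673$. We ask
whether a fixed level can settle the existence problem for finite
projective planes, which is a question about the same function.

A code with $d=2(w-t+1)$ has at most $\binom nt/\binom wt$ words, with
equality exactly when it is a Steiner system $S(t,w,n)$. So a
projective plane of order $q$ exists if and only if
$A(q^2+q+1,2q,q+1)=q^2+q+1$, and a certificate of any smaller value
would exclude the order $q$. It is conjectured that $q$ must be a
prime power. Bruck and Ryser \cite{BR} excluded every
$q\equiv1,2\pmod4$ that is not a sum of two squares, and order $10$
was excluded by computer \cite{LTS}. An approach by linear programming
bounds was proposed by Matolcsi and Weiner \cite{MW}.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is $q_0(k)$ such that $A_k(n,d,w)$ has the
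following values for every integer $q\ge q_0(k)$.
\begin{center}
\upshape
\begin{tabular}{lcccc}
\toprule
Steiner system of order $q$ & $n$ & $d$ & $w$ & $A_k(n,d,w)$\\
\midrule
Projective plane & $q^2+q+1$ & $2q$ & $q+1$ & $q^2+q+1$\\
Affine plane & $q^2$ & $2q-2$ & $q$ & $q^2+q$\\
Inversive plane & $q^2+1$ & $2q-2$ & $q+1$ & $q^3+q$\\
Unital & $q^3+1$ & $2q$ & $q+1$ & $q^4-q^3+q^2$\\
\bottomrule
\end{tabular}
\end{center}
In each row the value is the number of blocks of the Steiner system,
whether or not that system exists.
\end{theorem}

Many of these systems are known not to exist. For instance, an
inversive plane of even order must have order a power of $2$
\cite{Dembowski}. For projective planes the resulting gap is unbounded.

\begin{corollary}\label{cor:gap}
Fix $k\ge2$. If $q$ is sufficiently large and there is no projective
plane of order $q$, then
\[
A_k(q^2+q+1,2q,q+1)-A(q^2+q+1,2q,q+1)>\sqrt q.
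\]
This applies to all sufficiently large $q\equiv6\pmod8$.
\end{corollary}

Theorem~\ref{thm:main} is a case of a general transfer result. By a
variety we mean a quasi-projective variety, possibly reducible.

\begin{theorem}\label{thm:transfer}
Let $t\ge2$, and let $n,w,b$ be nonconstant integer polynomials with
$2\deg w\le\deg n$. Let $X$, $Y$ and $Z\subseteq X\times Y$ be
varieties over $\F_p$. Suppose that the following holds for all powers
$q$ of $p$ whose exponent lies in some infinite arithmetic
progression: $|X(\F_q)|=n(q)$, $|Y(\F_q)|=b(q)$, and the sets
\[
\{a\in X(\F_q):(a,y)\in Z\},\qquad y\in Y(\F_q),
\]
have size $w(q)$ and pairwise intersections of size less than $t$.
Then for every $k\ge2$ and every sufficiently large integer $q$,
\[
A_k\bigl(n(q),\,2(w(q)-t+1),\,w(q)\bigr)\ge b(q).
\]
\end{theorem}

The closest earlier work is on lower bounds for sums of squares in
symmetric problems, by Grigoriev \cite{Grigoriev}, Kurpisz,
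Lepp\"anen and Mastrolilli \cite{KLM}, and Potechin \cite{Potechin}.
A main idea there is to take counts that depend polynomially on a
parameter and evaluate them at an impossible value. The reduction of
invariant matrices to counts of small rooted configurations, which we
use in Lemma~\ref{lem:low}, appears in \cite{RSST,Potechin}.
Kraj\'\i\v cek \cite{Krajicek} used abstract Euler characteristics in
place of cardinalities to bound the degree of algebraic proofs.

Two difficulties arise for planes. First, counts of line arrangements
over $\F_q$ need not be polynomials in $q$. In
Section~\ref{sec:point} we continue them to all $q$, preserving
inequalities, by means of Dwork's rationality theorem. Second, a
codeword consists of about $q$ points, so the number of blocks in the
symmetry-reduced program grows with $q$. In Section~\ref{sec:psd} we
show that a negative eigenvalue could occur in only boundedly many of
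them. For this we adapt the Weinberg--van Winter equation from the
theory of $N$-body operators \cite[Section~XIII.5]{RS}, and we compare
multiplicities with dimensions of representations, as in \cite{SX}.

\section{The bounds \texorpdfstring{$A_k$}{Ak}}

We state Polak's definition \cite[Section~1.1]{Polak} in terms of
polynomials. Identify the words of weight $w$ with the $w$-subsets of
$[n]=\{1,\dots,n\}$, and let $F$ be the set of these words. Take
commuting variables $z_u$, $u\in F$, with $z_u^2=z_u$, and put
$z_I=\prod_{u\in I}z_u$. A real function $x$ on the subsets of $F$ of
size at most $k$ defines a linear functional $L$ by $L(z_I)=x(I)$.
Call $x$ feasible if $x(\varnothing)=1$, if $x(I)=0$ whenever two
distinct words of $I$ are at distance less than $d$, and if
\begin{equation}\label{eq:psd}
L(z_DP^2)\ge0
\end{equation}
for all $D\subseteq F$ and all polynomials $P$ with
$|D|+2\deg P\le k$. For a given $D$, this says that Polak's matrix
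$M_{k,D}(x)$ is positive semidefinite. Then $A_k(n,d,w)$ is the largest
value of $\sum_{u\in F}x(\{u\})$ at a feasible $x$. Polak's relaxation
$B_k$ lies between $A_k$ and $A_{k-1}$ \cite[Proposition~1.1]{Polak},
so Theorem~\ref{thm:main} also holds for $B_k$ with $k\ge3$.

Let $d=2(w-t+1)$ and $k\ge2$. For a $t$-set $T\subseteq[n]$, put
$P_T=\sum_{u\supseteq T}z_u$. The distance condition gives
$L(P_T^2)=L(P_T)$, so $1-L(P_T)=L((1-P_T)^2)\ge0$. Summing over $T$
gives
\begin{equation}\label{eq:packing}
A_k(n,2(w-t+1),w)\le\binom nt\Big/\binom wt.
\end{equation}

\section{The feasible point}\label{sec:point}

Fix the data of Theorem~\ref{thm:transfer}. Write the given prime
powers as $q_m=p^{\mu_0+\mu m}$, $m\ge1$, and let $C_m$ be the code
over $\F_{q_m}$. After dropping finitely many terms we have
$w(q_m)\ge t$, so that $C_m$ has $b(q_m)$ distinct words.

A \emph{configuration} $(\bu;\ba)$ consists of words $u_1,\dots,u_r$
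and distinct points $a_1,\dots,a_h$, where any two of the words are
equal or share fewer than $t$ points. Its \emph{pattern} records
\begin{itemize}
\item which of the words are equal,
\item which of the points $a_l$ lie in which words, and
\item the number $|\bigcap_{i\in J}u_i|$, for every $J\subseteq[r]$
that indexes at least two different words.
\end{itemize}
For given $r$ and $h$ there are finitely many patterns, even when $n$
and $w$ vary. The pattern determines the pattern of every
subconfiguration. It also determines the sizes of the cells in the
Venn diagram of the words: a cell inside two different words has size
less than $t$, the private cell of a word has size $w$ minus a
constant, and the outer cell has size $n-r'w$ plus a constant, where
$r'$ is the number of different words. Hence, for given $n$ and $w$,
the configurations with pattern $\pi$ form a single orbit $\cO_\pi$ of
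the symmetric group $S_n$, if there are any.

Let $N_\pi(m)$ be the number of configurations with pattern $\pi$
whose words belong to $C_m$. Let $\bar\pi$ be $\pi$ with the points
$a_l$ forgotten. The number of ways to place these points is a product
of falling factorials of cell sizes, and so a polynomial $e_\pi$ in
$q$. Thus
\begin{equation}\label{eq:points}
N_\pi(m)=e_\pi(q_m)N_{\bar\pi}(m).
\end{equation}

An \emph{exponential sum} is a sequence $N(m)=\sum_\alpha
c_\alpha\alpha^m$, $m\ge1$, where $\alpha$ runs over finitely many
nonzero complex numbers and the $c_\alpha$ are complex. The sequence
determines the $c_\alpha$. By Dwork's theorem \cite{Dwork}, the number
of $\F_{p^m}$-points of a variety over $\F_p$ is an exponential sum in
$m$. The same then holds for the number of $\F_{q_m}$-points.

\begin{lemma}\label{lem:dwork}
Every $N_\pi$ is an exponential sum.
\end{lemma}

\begin{proof}
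By \eqref{eq:points}, and after deleting repeated words, we may assume
that $\pi$ has $r$ distinct words and no points. The numbers
$s_J=|\bigcap_{i\in J}u_i|$ with $|J|\ge2$ lie in $\{0,\dots,t-1\}$.
By Lagrange interpolation, the indicator of $\pi$ is a fixed rational
polynomial in the $s_J$. Consider the sum of a monomial
$s_{J_1}\cdots s_{J_l}$ over all tuples of distinct codewords. It
counts the tuples $(y_1,\dots,y_r,a_1,\dots,a_l)$ in which the $y_i$
are distinct and $(a_e,y_i)\in Z$ for all $i\in J_e$. These are the
$\F_{q_m}$-points of a subvariety of $Y^r\times X^l$.
\end{proof}

Let $\cR$ be the ring of sequences generated by the rational
constants, the sequence $q_m$, and all the $N_\pi$. It is a countable
ring of real-valued exponential sums. A \emph{power sum} is a finite
real linear combination of real powers of $q$. For large $q$, a
nonzero power sum has constant sign, and its absolute value lies
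between $q^{-O(1)}$ and $q^{O(1)}$.

\begin{lemma}\label{lem:continue}
There is a unital ring homomorphism $N\mapsto N^*$ from $\cR$ to the
ring of power sums that sends the sequence $q_m$ to $q$ and has the
following property. If $N(m)\ge0$ for all $m$, then $N^*(q)\ge0$ for
all sufficiently large $q$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the group generated by the phases $\alpha/|\alpha|$
occurring in elements of $\cR$, and let $\Lambda_0$ be its torsion
subgroup. Choose a character $\omega$ of the discrete group
$\Lambda/\Lambda_0$ at random, according to Haar measure. Define the
real number $s$ by $q=p^{\mu_0+\mu s}$, and for
$N(m)=\sum c_\alpha\alpha^m$ put
\[
N^*(q)=\sum_\alpha c_\alpha\,\omega(\alpha/|\alpha|)\,|\alpha|^s.
\]
The factor that replaces $\alpha^m$ is multiplicative in $\alpha$. So
this is a ring homomorphism, and it sends $q_m$ to $q$. Since $N$ is
real, $c_{\bar\alpha}=\overline{c_\alpha}$, and $N^*$ is a power sum
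with real coefficients.

Now let $N(m)\ge0$ for all $m$. The phases of $N$ generate the direct
product of a finite group, of order $e$ say, and a free abelian group
with basis $\zeta_1,\dots,\zeta_l$. Collecting the terms of equal
modulus $\rho$, we get Laurent polynomials $g_\rho$ with
\begin{align*}
N(m)&=\sum_\rho\rho^m g_\rho(\zeta_1^m,\dots,\zeta_l^m)
   \qquad\text{whenever }e\mid m,\\
N^*(q)&=\sum_\rho\rho^s
   g_\rho(\omega(\zeta_1),\dots,\omega(\zeta_l)).
\end{align*}
If all $g_\rho$ vanish, then $N^*=0$. Otherwise take the largest
$\rho$ with $g_\rho\ne0$. By Kronecker's theorem, every point of the
$l$-dimensional unit torus is a limit of
$(\zeta_1^m,\dots,\zeta_l^m)$ along some sequence of multiples $m$ of
$e$ tending to infinity. The value of $g_\rho$ at that point is the
limit of $\rho^{-m}N(m)$. So $g_\rho\ge0$ on the torus, and since
$g_\rho\ne0$ it is positive almost everywhere. The point
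$(\omega(\zeta_1),\dots,\omega(\zeta_l))$ is uniformly distributed,
because the $\zeta_i$ are independent in $\Lambda/\Lambda_0$. Hence
the leading coefficient of $N^*$ is positive with probability $1$. As
$\cR$ is countable, one $\omega$ works for all $N$.
\end{proof}

Fix such a homomorphism. Let $q$ be a large integer, and from now on
write $n,w,b$ for $n(q),w(q),b(q)$. The sets $F$ and $\cO_\pi$ refer
to these parameters. If the words of $I\subseteq F$ pairwise share
fewer than $t$ points, order them, let $\pi$ be their pattern, and set
\begin{equation}\label{eq:x}
x(I)=\frac{N_\pi^*(q)}{|\cO_\pi|}.
\end{equation}
Otherwise set $x(I)=0$. The value does not depend on the ordering,
$x(\varnothing)=1$, and $x$ is invariant under $S_n$. We write
$x(\bu)$ or $x(D,\bu,\bv)$ for the value at the set of all words
listed.

In the rest of this section and in the next, $r$, $j$ and $h$ are
fixed, and every statement is made for all sufficiently large $q$. The
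thresholds and implied constants may depend on $r,j,h$ and on the data
fixed above. Each statement involves only finitely many patterns.

\begin{lemma}\label{lem:basic}
Let $|I|\le r$, and let $\pi$ have at most $r$ words and $h$ points.
\begin{enumerate}
\item[(a)] Either $x(I)=0$ or
$q^{-O(1)}\le|F|^{|I|}x(I)\le q^{O(1)}$.
\item[(b)] $\cO_\pi\ne\varnothing$ and
$\sum_{(\bu;\ba)\in\cO_\pi}x(\bu)=N_\pi^*(q)$.
\item[(c)] $\sum_{v\in F}x(I\cup\{v\})=b\,x(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be a pattern of $r'\le r$ distinct words without points.
To realize it, fix the boundedly many points that lie in two or more
words, and then choose the private cells one at a time. For a private
cell of size $w-i$, the number of choices is at least
\[
\binom{n-rw}{w-i}\ge n^{-i}\binom{n-rw}{w}
\ge n^{-i}\Bigl(1-\frac{(r+1)w}{n}\Bigr)^{w}|F|.
\]
Here $i=O(1)$ and $w^2=O(n)$. Hence
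$q^{-O(1)}|F|^{r'}\le|\cO_\sigma|\le|F|^{r'}$. By
Lemma~\ref{lem:continue}, the power sum $N_\sigma^*$ is zero or
eventually positive. This proves (a).

The private and outer cells grow with $q$, so the points of $\pi$ can
also be placed, and $\cO_\pi\ne\varnothing$. For distinct words
without points, the identity in (b) is \eqref{eq:x}. Repeating a word
changes neither side. Adding the points multiplies both sides by
$e_\pi(q)$, by \eqref{eq:points}.

In (c), both sides vanish if $I$ violates the distance condition.
Otherwise let $\sigma$ be its pattern. In $\cR$ we have
$\sum_\tau N_\tau=b(q_m)N_\sigma$, where $\tau$ runs over the
extensions of $\sigma$ by one word, possibly a repeated one. Apply the
homomorphism, use (b), and divide by $|\cO_\sigma|$.
\end{proof}

\section{Positive semidefiniteness}\label{sec:psd}

For $D\subseteq F$ and $j\ge0$, consider the symmetric matrix
\[
H_{D,j}=|F|^{|D|+j}\bigl(x(D\cup I\cup J)\bigr)_{I,J},
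\]
where $I$ and $J$ run over the $j$-subsets of $F\setminus D$.

\begin{proposition}\label{prop:gap}
If $|D|\le r$, then every eigenvalue of $H_{D,j}$ is zero or at least
$q^{-O(1)}$.
\end{proposition}

We need only nonnegativity in the end, but the gap is used in the
induction on $j$. First note that
\begin{equation}\label{eq:top}
H_{D,j}\succeq0\quad\Longrightarrow\quad
L(z_DP^2)\ge0\ \text{ whenever }\deg P\le j.
\end{equation}
Indeed, the variables $z_u$ with $u\in D$ can be replaced by $1$ in
$P$. By Lemma~\ref{lem:basic}(c), $L$ vanishes on the multiples of
$\sum_vz_v-b$ of bounded degree. So a monomial $z_I$ of $P$ with
$|I|<j$ can be replaced by
$(b-|D|-|I|)^{-1}\sum_{v\notin D\cup I}z_{I\cup\{v\}}$ without
changing $L(z_DP^2)$. Repeating this makes $P$ homogeneous of degree
$j$.

Call a tuple in $F^j$ \emph{admissible} if its entries are distinct
and lie outside $D$. We regard the vectors on which $H_{D,j}$ acts as
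symmetric functions on $F^j$ that vanish off the admissible tuples.
For $T\subseteq[n]$, let $G_{D,T}$ be the group of permutations that
fix every word of $D$ and every point of $T$, and let
$G_D=G_{D,\varnothing}$.

\begin{lemma}\label{lem:low}
Let $|D|\le r$ and $|T|\le h$. If an eigenvalue $\theta\ne0$ of
$H_{D,j}$ has a $G_{D,T}$-invariant eigenvector $f$, then
$\theta\ge q^{-O(1)}$.
\end{lemma}

\begin{proof}
If $x(D)=0$, then $H_{D,j}=0$ by Lemma~\ref{lem:basic}(a) and (c). So
$x(D)>0$. Order $D$ and $T$, and let $\sigma$ be the pattern of
$(D;T)$. Let $\tau_1,\dots,\tau_\ell$ be the extensions of $\sigma$ by
$j$ distinct new words. For a configuration $y$ with pattern $\sigma$
in $C_m$, let $\nu_i(y)$ be the number of $j$-tuples of codewords that
extend it to $\tau_i$. The matrix
\[
\Gamma(m)=\Bigl(\sum_y\nu_i(y)\nu_{i'}(y)\Bigr)_{i,i'\le\ell}
\]
is positive semidefinite, and each entry is a sum of $N_\pi(m)$ over a
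fixed set of patterns. Applying Lemma~\ref{lem:continue} to its
principal minors shows that $\Gamma^*=\Gamma^*(q)$ is positive
semidefinite. Its eigenvalues are at most $q^{O(1)}$. The product of
the nonzero ones is, up to sign, the lowest coefficient of the
characteristic polynomial that is a nonzero power sum. Hence every
nonzero eigenvalue of $\Gamma^*$ is at least $q^{-O(1)}$.

Let $U_i\subseteq F^j$ be the set of tuples that extend $(D;T)$ to
$\tau_i$. It is a nonempty orbit of $G_{D,T}$, so $f$ has a constant
value $f_i$ on it. Since $\theta\ne0$, the function $f$ vanishes
outside $\bigcup_iU_i$. By Lemma~\ref{lem:basic}(b) and the invariance
of $x$,
\[
\sum_{\bu\in U_i}\sum_{\bv\in U_{i'}}x(D,\bu,\bv)
=\frac{\Gamma^*_{ii'}}{|\cO_\sigma|}.
\]
Summing the eigenvalue equation over $U_i$ therefore gives
\[
\theta\,\Delta_if_i=\kappa\sum_{i'}\Gamma^*_{ii'}f_{i'},
\qquad\text{where}\quad
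\Delta_i=\frac{|U_i|}{|F|^j}\le1,\quad
\kappa=\frac{|F|^{|D|}}{j!\,|\cO_\sigma|}\ge\frac1{j!\,n^h}.
\]
Let $\Delta$ be the diagonal matrix of the $\Delta_i$. Then
$\theta/\kappa$ is a nonzero eigenvalue of $\Delta^{-1}\Gamma^*$, and
hence of $(\Gamma^*)^{1/2}\Delta^{-1}(\Gamma^*)^{1/2}$. The latter
matrix is $\succeq\Gamma^*$ and has the same range. So $\theta/\kappa$
is at least the smallest nonzero eigenvalue of $\Gamma^*$.
\end{proof}

\begin{lemma}\label{lem:small}
For every $c$ there is $h$, depending also on $r$ and $j$, with the
following property. If $|D|\le r$, then every nonzero $G_D$-invariant
subspace of $\R^{F^j}$ of dimension at most $q^c$ contains a nonzero
$G_{D,T}$-invariant vector for some $T$ with $|T|\le h$.
\end{lemma}

\begin{proof}
We use standard facts on Specht modules \cite{Sagan}, and we need the
lemma only when $x(D)>0$; so take the words of $D$ to share pairwise
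fewer than $t$ points, a restriction we add to its hypotheses. The
group $G_D$ is the product of the symmetric groups of the at most
$2^r$ Venn cells of $D$. Each cell has size less than $t$ or at least
$q/2$. An irreducible submodule of the given subspace is a tensor
product of Specht modules $S^\lambda$, one for each cell. A tuple in
$F^j$ splits a cell into at most $2^j$ parts, so by Young's rule each
$\lambda$ has at most $2^j$ rows. For a large cell this gives
$\lambda_1\ge q/2^{j+1}$.

Let $e$ be a positive integer greater than $c$, and suppose that such
a $\lambda$ has at least $e$ boxes below its first row. It then
contains a shape with first row $\lambda_1$ and exactly $e$ further
boxes. That shape has at least $\binom{\lambda_1}{e}$ standard
tableaux: start the first row with $1,\dots,e$, and put any $e$ of the
other $\lambda_1$ numbers in the lower rows. By the branching rule,
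$\dim S^\lambda\ge\binom{\lambda_1}{e}>q^c$, which is impossible.

So $\lambda$ has fewer than $e$ boxes below its first row. By the
branching rule again, $S^\lambda$ has a nonzero vector fixed by the
pointwise stabilizer of $e$ points of the cell. Let $T$ consist of
these points, for all large cells, together with the small cells.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We use induction on $j$, for all $r$ at once. The case $j=0$ is
Lemma~\ref{lem:basic}(a). Let $j\ge1$. We may assume $x(D)>0$, since
otherwise $H_{D,j}=0$. By induction there is $c_1$ such that all
nonzero eigenvalues of $H_{D',j'}$ with $j'<j$ and $|D'|\le r+2j$ are
at least $2q^{-c_1}$. Let $\theta\ne0$ be an eigenvalue of $H_{D,j}$
with $\theta\le q^{-c_1}$, possibly negative, and let $W$ be its
eigenspace. We show that
\begin{equation}\label{eq:dim}
\dim W\le q^{O(1)}.
\end{equation}
Since $W$ is $G_D$-invariant, Lemmas~\ref{lem:small}
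and~\ref{lem:low} then give $\theta\ge q^{-O(1)}$, which completes the
induction.

\smallskip
\emph{Step 1: splitting the matrix.} For $S\subseteq[j]$,
$\bu\in F^j$ and $\bv\in F^S$, let $\bu[\bv]$ be $\bu$ with its entries
in $S$ replaced by $\bv$. Say that an operator $K$ on $\R^{F^j}$ has
\emph{type} $S$ and \emph{density} $\xi$ if
\[
(Kf)(\bu)=\E_{\bv\in F^S}\,\xi(\bu,\bv)f(\bu[\bv]),
\]
where $\E$ is the uniform average. Let $K_S$ be the operator of type
$S$ with density
\[
\xi_S(\bu,\bv)=\frac{|F|^{|D|+j+|S|}}{|S|!}\,x(D,\bu,\bv)
\]
if the $j+|S|$ entries of $\bu$ and $\bv$ are distinct and outside
$D$, and $\xi_S(\bu,\bv)=0$ otherwise. By Lemma~\ref{lem:basic}(a),
$|\xi_S|\le q^{O(1)}$. Put $H_S=\sum_{S'\subseteq S}K_{S'}$.

An \emph{$S$-fibre} is a subset of $F^j$ obtained by fixing the
entries outside $S$. The operator $H_S$ acts on each $S$-fibre
separately. Suppose that the fixed entries are distinct and form a set
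$R\subseteq F\setminus D$. On the functions on this fibre that are
symmetric and vanish off the admissible tuples, $H_S$ acts as
$H_{D\cup R,|S|}$. Indeed, for admissible $\bu$, each $|S|$-subset $J$
of $F\setminus(D\cup R)$ arises from exactly one $S'$, namely
$\{i\in S:u_i\notin J\}$, and from $|S'|!$ tuples $\bv$. In particular,
\begin{equation}\label{eq:eigen}
H_{[j]}f=\theta f\qquad(f\in W).
\end{equation}

\emph{Step 2: null vectors of the smaller matrices.} Let $S\ne[j]$,
let $R$ be as above, and let $H_{D\cup R,|S|}\,g=0$. Put
$P=\sum_Jg(J)z_J$, so that $L(z_{D\cup R}P^2)=0$. By
Lemma~\ref{lem:basic}(c),
\[
\sum_{\bv\in F^j}L(z_{D\cup R}\,z_{v_1}\cdots z_{v_j}P^2)
=b^jL(z_{D\cup R}P^2)=0.
\]
By the induction hypothesis and \eqref{eq:top}, the form
$Q\mapsto L(z_{D\cup R\cup I}Q^2)$ is positive semidefinite in degree
at most $|S|$ whenever $|I|\le j$. So every term of the sum vanishes,
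and the Cauchy--Schwarz inequality gives $L(z_{D\cup R\cup I}P)=0$ for
all $j$-sets $I$. Thus $H_{D,j}$ annihilates the vector with entries
$g(J)$ at the sets $R\cup J$ and zero elsewhere. Since $\theta\ne0$,
this vector is orthogonal to $W$. Hence the restriction of any
$f\in W$ to the fibre lies in the range of $H_{D\cup R,|S|}$.

\smallskip
\emph{Step 3: an equation satisfied by $W$.} For $S\ne[j]$, define an
operator $\Phi_S$ on each $S$-fibre as follows. It equals
$(H_{D\cup R,|S|}-\theta)^{-1}$ on the range of $H_{D\cup R,|S|}$, and
zero on the orthogonal complement of that range. On fibres without
admissible tuples it is zero. Then $\Phi_S$ is symmetric, and its
operator norm is at most $q^{c_1}$. By Step~2 and \eqref{eq:eigen},
\begin{equation}\label{eq:resolvent}
f=\Phi_S(H_S-\theta)f=-\sum_{S'\not\subseteq S}\Phi_SK_{S'}f
\qquad(f\in W).
\end{equation}
Start from \eqref{eq:resolvent} with $S=\varnothing$. In each term,
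substitute \eqref{eq:resolvent} for $f$ again, taking for $S$ the union
of the sets $S'$ used so far, until that union is $[j]$. The union
grows at every step. So $f=\Psi f$ for all $f\in W$, where $\Psi$ is a
sum of boundedly many products
\begin{equation}\label{eq:product}
\pm\,\Phi_\varnothing K_{S_1}\Phi_{S_1}K_{S_2}\Phi_{S_1\cup S_2}
\cdots K_{S_l},\qquad S_1\cup\dots\cup S_l=[j],\quad l\le j.
\end{equation}

\emph{Step 4: the size of $\Psi$.} For $K$ of type $S$ with density
$\xi$, put $\|K\|_S=(\E_{\bu,\bv}\,\xi(\bu,\bv)^2)^{1/2}$. The operator
$K\Phi_S$ again has type $S$. Its density arises by applying $\Phi_S$,
on the fibre through $\bu$, to $\xi(\bu,\cdot)$. The operator $KK_{S'}$
has type $S\cup S'$. Its density is the average of
$\xi(\bu,\bv)\,\xi_{S'}(\bu[\bv],\bv')$ over the entries $v_i$ with
$i\in S\cap S'$. Therefore
\[
\|K\Phi_S\|_S\le q^{c_1}\|K\|_S,\qquad
\|KK_{S'}\|_{S\cup S'}\le\max|\xi_{S'}|\cdot\|K\|_S.
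\]
The identity has type $\varnothing$ and density $1$. Reading
\eqref{eq:product} from left to right, we get
$\|\Psi\|_{[j]}\le q^{O(1)}$. For type $[j]$ the matrix entries are
$\xi(\bu,\bv)/|F|^j$, so $\|\Psi\|_{[j]}$ is the Frobenius norm of
$\Psi$. Since $\Psi$ is the identity on $W$, we have
$\dim W\le\|\Psi\|_{[j]}^2$. This is \eqref{eq:dim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The function \eqref{eq:x} satisfies the normalization and distance
conditions. For large $q$ it satisfies \eqref{eq:psd}, by
Proposition~\ref{prop:gap} and \eqref{eq:top}. Its objective value is
$b(q)$, by Lemma~\ref{lem:basic}(c) with $I=\varnothing$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are \eqref{eq:packing}, with $t=3$ for inversive
planes and $t=2$ otherwise. For the lower bounds we apply
Theorem~\ref{thm:transfer} to the classical examples over $\F_q$,
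where $q$ is an odd power of $2$. In each case $Z$ is the incidence
relation and $2\deg w\le\deg n$.

For projective planes, $X$ is $\PP^2$ and $Y$ is the dual plane. For
affine planes, remove one line from $Y$ and its points from $X$. For
inversive planes, $X$ is the quadric $x_0x_1+x_2^2+x_2x_3+x_3^2=0$ in
$\PP^3$, which is elliptic over these fields, and $Y$ is the variety
of planes not tangent to it.

For unitals, note that $\F_{q^2}=\F_q\otimes_{\F_2}\F_4$, and that the
conjugation $x\mapsto\bar x=x^q$ is induced by that of $\F_4$. In the
plane over $\F_{q^2}$, take the points with $\sum x_i\bar x_i=0$ and
the lines with $\sum y_i\bar y_i\ne0$. They form the Hermitian unital,
and they are the $\F_q$-points of two subvarieties of the Weil
restriction of $\PP^2$ from $\F_4$ to $\F_2$.
\end{proof}

\section{Comparison with \texorpdfstring{$A(n,d,w)$}{A(n,d,w)}}

We use a weak form of a theorem of Dow \cite{Dow}. For large $q$, any
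family of at least $q^2$ sets of size $q+1$ on $q^2+q+1$ points,
pairwise meeting in exactly one point, extends to a projective plane
of order $q$.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Put $n=q^2+q+1$, and suppose that a code with parameters $(n,2q,q+1)$
has $n-\delta$ words, where $0\le\delta\le\sqrt q$. Each point $a$ lies
in $q+1-\varepsilon_a$ words for some integer $\varepsilon_a\ge0$, and
$\sum_a\varepsilon_a=\delta(q+1)$. Since
$\varepsilon_a^2\ge\varepsilon_a$, the number of ordered pairs of
distinct words that meet is
\[
\sum_a(q+1-\varepsilon_a)(q-\varepsilon_a)\ge(n-1)(n-2\delta)
=(n-\delta)(n-\delta-1)-\delta(\delta-1).
\]
So at most $\binom\delta2$ pairs of words are disjoint. Deleting one
word from each such pair leaves at least $n-\binom{\delta+1}2\ge q^2$
words, and Dow's theorem gives a plane of order $q$. If there is no
such plane, we therefore have $A(n,2q,q+1)<n-\sqrt q$, and the claim
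follows from Theorem~\ref{thm:main}. An integer $q\equiv6\pmod8$ is
not a sum of two squares, so it is excluded by \cite{BR}.
\end{proof}

Our proof gives no explicit value of $q_0(k)$. It does not say whether
a low level excludes a particular small order such as $12$, nor how
fast the level must grow with $q$ to exclude the Bruck--Ryser orders.

\subsection*{Use of AI tools}
This note was written by an AI model (Claude). The proofs use no
machine computation.

\end{document}
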